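\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Csp}{CSP}
\newcommand{\fB}{\mathfrak B}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Rmin}{R_{\min}}

\title{Forced Disjunctions of Equalities in $\omega$-Categorical Structures:
Hardness and Tree Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Forced Disjunctions of Equalities}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study countably infinite $\omega$-categorical structures $\fB$ with
disequality that are not convex, that is, in which some constraints force a
disjunction of equalities without forcing one of its disjuncts. If $\Aut(\fB)$
is primitive and its orbits of pairs are primitively positively definable, then
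all polymorphisms of $\fB$ are essentially unary or $\Aut(\fB)$ preserves a tree
order. If moreover $\Aut(\fB)$ is the automorphism group of a homogeneous binary
structure, then essential polymorphisms can only occur for the group
$\Aut(\Q;<)$. We also treat the case that $\Aut(\fB)$ is merely transitive, the
signature is finite, and no equivalence relation with classes of size two is
primitively positively definable. Then the constraint satisfaction problem of
$\fB$ is P-hard and cannot be solved by Datalog. Hence every transitive
$\omega$-categorical structure with disequality and without algebraicity that is
solved by Datalog has a binary injective polymorphism.
\end{abstract}

\section{Introduction}

Many formalisms for temporal and spatial reasoning are constraint satisfaction
problems (CSPs) of $\omega$-categorical structures; examples are the network
satisfaction problems of finite relation algebras with a normal
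representation~\cite{Hirsch96,Book}. Bodirsky and Kn\"auer~\cite{BK20} proved
NP-hardness for normal representations that have a primitive automorphism group,
more than two elements, and a symmetric atom $a$ with $a\not\leq a\circ a$. Their
proof starts from the observation that the constraints
\[
(a\cup\id)(y,x)\wedge(a\cup\id)(x,w)\wedge a(y,w)
\]
force $x=y\vee x=w$. Primitivity then spreads the effect of this disjunction
over the whole domain.

We ask what happens if one keeps the disjunction and forgets the triangle:
\emph{which primitive structures can force a disjunction of equalities and still
have a polymorphism that depends on more than one argument?} A structure that
forces no disjunction of equalities, except by forcing a disjunct, is called
\emph{convex}. This is the condition from the Nelson--Oppen method~\cite{NO79}.
For $\omega$-categorical structures with disequality it is equivalent to the
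existence of a binary injective polymorphism (see~\cite{BG20}).

Finding such a polymorphism is an early step in many complexity classifications.
Bodirsky, Jonsson, and Pham~\cite{BJP17} obtain it from an essential
polymorphism if disequality is preserved and the automorphism group is
2-transitive. Mottet and Pinsker~\cite{MP22} obtain it under a finite duality
assumption on the orbits of pairs, and point out that the conclusion fails for
some reducts of $(\Q;<)$. To our knowledge, no general description of the
obstruction has been given.

A related question of Bodirsky~\cite[Question 14.2.6 (27)]{Book} is whether
every $\omega$-categorical structure without algebraicity that is solved by
Datalog has a binary injective polymorphism. Marimon and Pinsker~\cite{MaP}
found a counterexample among the reducts of unary structures. The answer is
positive for reducts of $(\Q;<)$ without a constant polymorphism, by the
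classification of Bodirsky and Rydval~\cite{BR23}, and for certain 2-transitive
structures under the stronger assumption of bounded strict width~\cite{NP24}.

Let $\fB$ be a countably infinite $\omega$-categorical structure in which $\neq$
is primitively positively (pp) definable, and suppose that $\fB$ is not convex.
We prove the following.
\begin{itemize}
\item If $\Aut(\fB)$ is transitive, then $\fB$ pp-constructs $K_3$, or
pp-constructs $(\Q;\Rmin)$ where $\Rmin$ is defined by $v<x\vee v'<x$, or
pp-defines an equivalence relation whose classes have size two. So Bodirsky's
question has a positive answer for all transitive structures with disequality
(Section~\ref{sect:trans}).
\item If $\Aut(\fB)$ is primitive and $\fB$ has an essential polymorphism, then
$\Aut(\fB)$ preserves a non-trivial partial order. If in addition the orbits of
pairs are pp-definable, as they are in every model-complete core, then
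$\Aut(\fB)$ preserves a \emph{tree order} (Section~\ref{sect:prim}).
\item If all assumptions of the previous item hold and $\Aut(\fB)$ is the
automorphism group of a homogeneous binary structure, then $\Aut(\fB)$ is
$\Aut(\Q;<)$ up to renaming the elements (Section~\ref{sect:binary}).
\end{itemize}
The last item shows that under the hardness condition of~\cite{BK20}
\emph{all} polymorphisms are essentially unary, and that the atom need not be
symmetric for this. The complexity of network satisfaction for normal
representations has recently been classified by Bodirsky, Kone\v{c}n\'y, and
Winkler~\cite{BKW26} in the symmetric case, and they announce the general case.
That work concerns structures that are described by forbidden triangles and
whose relations are the unions of orbits of pairs. Our theorems allow relations
of any arity, and assume neither finite boundedness nor a Ramsey expansion.

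The main idea is to read off the order from the binary polymorphisms: $x$ lies
below $y$ if $f(x,\cdot)$ is constant whenever $f(y,\cdot)$ is constant. The
difficulty is to produce a single polymorphism $f$ for which some, but not all,
of the maps $f(x,\cdot)$ are constant. Sections~\ref{sect:ua}
and~\ref{sect:switch} contain the background, and the examples in
Section~\ref{sect:expl} show that all the exceptions above do occur.

\section{The Universal Algebraic Approach}
\label{sect:ua}

We refer to~\cite{Book} for details. \emph{Unless stated otherwise, $\fB$ is a
countably infinite $\omega$-categorical relational structure with domain $B$ in
which $\neq$ is pp-definable, and $G:=\Aut(\fB)$.} So $G$ has finitely many
orbits on $B^n$ for every $n$. The orbits on $B^2$ are called \emph{orbitals},
and a relation is \emph{invariant} if it is preserved by $G$. The stabiliser
$G_s$ of $s\in B$ has finitely many orbits on the infinite set $B$; in
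particular, it moves some point.

For binary relations we write $a\circ b:=\{(x,z)\mid\exists y\,(a(x,y)\wedge
b(y,z))\}$, and $a^\smile$ for the converse of $a$. The group $G$ is
\emph{primitive} if $\id$ and $B^2$ are the only invariant equivalence
relations; it is then also transitive. We say that $\fB$ has \emph{no
algebraicity} if for every finite $F\subseteq B$ the pointwise stabiliser of $F$
has no finite orbit outside $F$.

\subsection{Polymorphisms}

A \emph{polymorphism} of $\fB$ is a homomorphism $\fB^n\to\fB$. It is
\emph{essential} if it depends on at least two arguments, and \emph{essentially
unary} otherwise. The polymorphisms contain $G$ and the projections and are
closed under composition.

\begin{theorem}[from~\cite{BN06}]\label{thm:polinv}
A relation is pp-definable in $\fB$ if and only if all polymorphisms of $\fB$
preserve it.
\end{theorem}

In particular, unary polymorphisms are injective. We use the following standard
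form of compactness.

\begin{lemma}\label{lem:compact}
Let $g_1,g_2,\dots$ be binary polymorphisms of $\fB$. There is a binary
polymorphism $g$ such that for every finite $F\subseteq B^2$ there are
infinitely many $n$ for which the tuples $g|_F$ and $g_n|_F$ lie in the same
orbit.
\end{lemma}
\begin{proof}
Let $F_1\subseteq F_2\subseteq\cdots$ be finite sets with union $B^2$. For each
$k$, consider the orbits that contain $g_n|_{F_k}$ for infinitely many $n$.
Under restriction they form an infinite finitely branching tree. Along an
infinite branch we can choose representatives that extend each other. Their
union $g$ agrees with a polymorphism on each finite set, and so is a
polymorphism. \qed
\end{proof}

\subsection{Primitive Positive Constructions}

A \emph{pp-power} of $\fB$ is a structure with domain $B^d$ whose relations,
viewed as relations on $B$, are pp-definable in $\fB$. We say that $\fB$
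\emph{pp-constructs} every structure that is homomorphically equivalent to a
pp-power of $\fB$. This notion makes sense for arbitrary structures and is
transitive~\cite{BOP18}. Let
\[
\Rmin:=\{(x,v,v')\in\Q^3\mid v<x\vee v'<x\}.
\]
We need the following known facts.
\begin{itemize}
\item Suppose that $\mathfrak C$ pp-constructs $\mathfrak D$ and that both have
finite signatures. Then $\Csp(\mathfrak D)$ reduces to $\Csp(\mathfrak C)$ in
logarithmic space~\cite{BOP18}. If Datalog solves $\Csp(\mathfrak C)$, then it
solves $\Csp(\mathfrak D)$ (\cite{ABD09}; see~\cite[Theorem~2.7 and
Proposition~2.8]{BR23}).
\item Datalog solves neither $\Csp(K_3)$~\cite{FV98} nor
$\Csp(\Q;\Rmin)$~\cite{BKara10b}.
\item The clique $K_3$ is pp-constructed by $K_n$ for every $n\geq 3$, and by
the Boolean structure $\mathfrak S$ with the relations $p\vee q\vee r$ and
$\neg p\vee\neg q$ (see~\cite{Book}).
\item If $\fB$ has a finite signature and only essentially unary polymorphisms,
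then $\Csp(\fB)$ is NP-hard (see~\cite[Proposition~3.2]{BG20}).
\end{itemize}

The next fact is folklore.

\begin{lemma}\label{lem:phard}
$\Csp(\Q;\Rmin)$ is P-hard under log-space reductions.
\end{lemma}
\begin{proof}
The relation $\Rmin$ pp-defines $<$. It also pp-defines $h<g\vee h'<g\vee o<g$,
by the formula $\exists m\,(\Rmin(g,h,m)\wedge\Rmin(m,h',o))$. Given a monotone
circuit with an input, take a variable for each gate and a further variable $o$.
Impose
\begin{itemize}
\item $o<g$ for each false input gate $g$,
\item $\Rmin(g,h,o)\wedge\Rmin(g,h',o)$ for each gate $g=h\wedge h'$,
\item $h<g\vee h'<g\vee o<g$ for each gate $g=h\vee h'$, and
\item $g<o$ for the output gate $g$.
\end{itemize}
In a solution every gate $g$ with $g\leq o$ is true, by induction along the
circuit, so the output is true. Conversely, if the output is true, we get a
solution by listing the true gates in topological order, then $o$, and then the
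false gates. \qed
\end{proof}

\section{Convexity and Switches}
\label{sect:switch}

\begin{definition}
The structure $\fB$ is \emph{convex} if it has a binary injective polymorphism.
A \emph{switch} is a pp-definable relation $R\subseteq B^4$ such that
$R(x,y,z,w)$ implies $x=y\vee z=w$, but implies neither $x=y$ nor $z=w$.
\end{definition}

If $R$ is a switch, then so are the relations defined by $R(y,x,z,w)$ and by
$R(z,w,x,y)$. We denote the latter by $R^r$. The following is well known (see,
e.g.,~\cite{BJP17,BG20}); we include the short proof.

\begin{lemma}\label{lem:switch}
The structure $\fB$ is convex if and only if it has no switch.
\end{lemma}
\begin{proof}
A switch contains a tuple with $x\neq y$ and a tuple with $z\neq w$. A binary
injection maps these two to a tuple with both properties, so it does not
preserve the switch.

Suppose that $\fB$ is not convex. By Lemma~\ref{lem:compact} there is a finite
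$F\subseteq B^2$ on which no binary polymorphism is injective. The set
$\Phi\subseteq B^F$ of restrictions of binary polymorphisms is pp-definable by
Theorem~\ref{thm:polinv}. Let $\mathcal E$ be a minimal set of two-element
subsets of $F$ such that no $h\in\Phi$ is injective on all members of
$\mathcal E$. On each single member some projection is injective, so
$\mathcal E$ has distinct members $\{p,q\}$ and $\{p',q'\}$. Let $h$ range over
the elements of $\Phi$ that are injective on all other members of $\mathcal E$.
By minimality, the tuples $(h(p),h(q),h(p'),h(q'))$ form a switch. \qed
\end{proof}

\section{Transitive Automorphism Groups}
\label{sect:trans}

In this section $G$ is transitive. With a switch $R$ we associate the non-empty
pp-definable relations
\begin{align*}
\lambda(R)&:=\{(z,x)\mid\exists y\,(y\neq x\wedge R(x,y,z,z))\},\\
\rho(R)&:=\{(x,z)\mid\exists w\,(w\neq z\wedge R(x,x,z,w))\}.
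\end{align*}
We first compose a switch with itself until these relations stabilise. This is
in the spirit of the composition of implications in~\cite{Wrona20,NP24}.

\begin{lemma}\label{lem:balanced}
If $\fB$ has a switch, then it has a switch $R$ such that
$\lambda(R)=\rho(R)=e$ for a relation $e$ with $e\circ e=e$.
\end{lemma}
\begin{proof}
For switches $R$ and $S$ define $R*S$ by the formula
\[
\exists m,p,q\,\big(R(x,y,m,p)\wedge p\neq q\wedge S(m,q,z,w)\big).
\]
If $x\neq y$, then $p=m$, hence $q\neq m$, and hence $z=w$. Likewise, $z\neq w$
implies $q=m$, $p\neq m$, and $x=y$. It follows that
\[
\lambda(R*S)=\lambda(S)\circ\lambda(R)\quad\text{and}\quad
\rho(R*S)=\rho(R)\circ\rho(S).
\]
These relations are non-empty because $G$ is transitive, so $R*S$ is a switch.

We have $\lambda(R^r)=\rho(R)$ and $\rho(R^r)=\lambda(R)$. Hence $\lambda$ and
$\rho$ both take the value $c:=\rho(R)\circ\lambda(R)$ on $R*R^r$, and the value
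$c^k$ on a product of $k$ copies of $R*R^r$. The invariant binary relations form
a finite semigroup, so $c^k$ is idempotent for some $k\geq1$. \qed
\end{proof}

Fix $R$ and $e$ as in Lemma~\ref{lem:balanced}. Since $G$ is transitive, $e$ is
irreflexive or reflexive.

\begin{proposition}\label{prop:irreflexive}
If $e$ is irreflexive, then $e$ is a strict partial order and $\fB$
pp-constructs $(\Q;\Rmin)$.
\end{proposition}
\begin{proof}
Since $e\circ e=e$, the relation $e$ is a dense strict partial order; we write
$\prec$ for it. Let $M\subseteq B^3$ consist of the triples $(x,v,v')$ that
satisfy
\[
\exists y,z,w,y',z',w'\,\big(R(x,y,z,w)\wedge R(x,y',z',w')\wedge y\neq y'
\wedge v\prec z\wedge v'\prec z'\big).
\]
One of $y,y'$ differs from $x$. If $y\neq x$, then $z=w$ and
$(z,x)\in\lambda(R)$, so $v\prec x$. Similarly, $y'\neq x$ gives $v'\prec x$.
Extend $\prec$ to a linear order and embed it into $\Q$. This yields a
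homomorphism $(B;M)\to(\Q;\Rmin)$.

As $\prec$ is non-empty and dense, there are elements $c_i\in B$, for
$i\in\Q\cup\{\infty\}$, with $c_i\prec c_j$ whenever $i<j$. We claim that
$i\mapsto c_i$ is a homomorphism $(\Q;\Rmin)\to(B;M)$. Let $(i,j,k)\in\Rmin$; by
symmetry we may assume $j<i$. Put $z:=w:=c_{(i+j)/2}$. Since
$(z,c_i)\in\lambda(R)$, there is $y\neq c_i$ with $R(c_i,y,z,w)$. Put $y':=c_i$
and $z':=c_\infty$. Since $(c_i,z')\in\rho(R)$, there is $w'$ with
$R(c_i,y',z',w')$. These elements witness $(c_i,c_j,c_k)\in M$. \qed
\end{proof}

In the reflexive case we recover a ternary disjunction like the one
in~\cite{BK20}. The formula $\operatorname{step}$ below resembles gadgets used
for relation algebras in~\cite{BJKKW} and~\cite[Lemma~3.1]{BKW26}.

\begin{proposition}\label{prop:reflexive}
If $e$ is reflexive, then $\fB$ pp-constructs $K_3$ or pp-defines an equivalence
relation all of whose classes have size two.
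\end{proposition}
\begin{proof}
Define $S(x,y,w)$ by $R(x,y,x,w)$; it implies $y=x\vee w=x$. Since $e$ is
reflexive, for every $x$ there is $y\neq x$ with $S(x,y,x)$, and the set
$N(x):=\{w\neq x\mid S(x,x,w)\}$ is non-empty. The size of $N(x)$ does not
depend on $x$.

\medskip
\underline{Case 1:} $|N(x)|\geq2$. Let $\operatorname{step}(y,y',v)$ be the
formula $\exists w\,(S(y,y',w)\wedge w\neq v)$. It has three properties.
\begin{itemize}
\item If $v=y$, then it implies $y'=y$.
\item It holds whenever $y'=y$, because we can choose $w\in N(y)\setminus\{v\}$.
\item If $v\neq y$, then it holds for some $y'\neq y$, because we can choose
$w=y$.
\end{itemize}
Let $\varphi(x,v_1,v_2,v_3)$ be the formula
\[
\exists y_1,y_2,y_3\,\big(\operatorname{step}(x,y_1,v_1)\wedge
\operatorname{step}(y_1,y_2,v_2)\wedge\operatorname{step}(y_2,y_3,v_3)\wedge
y_3\neq x\big).
\]
It is false if $v_1=v_2=v_3=x$. Otherwise it is true: stay at $x$ until the
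first $i$ with $v_i\neq x$, move to some $y_i\neq x$, and stay there. Next, let
$\psi(x,v,v')$ be the formula
\[
\exists w,w'\,\big(S(x,v,w)\wedge S(x,v',w')\wedge w\neq w'\big).
\]
It implies $v=x\vee v'=x$. Fix $b\neq c$ with $S(b,c,b)$. Then $\psi$ holds for
$(b,c,b)$ and $(b,b,c)$, and also for $(b,b,b)$ since $|N(b)|\geq2$.

Consider the pp-power with domain $B^2$ and the relations
\[
\{((x,v_1),(x,v_2),(x,v_3))\mid\varphi(x,v_1,v_2,v_3)\}\quad\text{and}\quad
\{((x,v),(x,v'))\mid\psi(x,v,v')\}.
\]
Sending $(x,v)$ to $0$ if $v=x$ and to $1$ otherwise is a homomorphism to
$\mathfrak S$. The map $0\mapsto(b,b)$, $1\mapsto(b,c)$ is a homomorphism in the
other direction. So $\fB$ pp-constructs $\mathfrak S$, and hence $K_3$.

\medskip
\underline{Case 2:} $N(x)=\{\sigma(x)\}$ for a map $\sigma\colon B\to B$. This
map commutes with $G$. Hence it is surjective, and the graph of each power of
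$\sigma$ is an orbital. Two powers must coincide, so by surjectivity $\sigma$ is
a permutation of finite order. All its cycles have the same length $n\geq2$.
The formula $\exists y\,S(x,y,w)$ defines $\id\cup\sigma$, and the relation
$E:=(\id\cup\sigma)^{n-1}$ is the equivalence relation whose classes are the
cycles. If $n=2$ we are done. Otherwise $(B;E\setminus\id)$ is homomorphically
equivalent to $K_n$ with $n\geq3$, so $\fB$ pp-constructs $K_3$. \qed
\end{proof}

Lemmas~\ref{lem:switch} and~\ref{lem:balanced} and the two propositions give our
first theorem.

\begin{theorem}\label{thm:trans}
Let $\fB$ be a countably infinite $\omega$-categorical structure with a
transitive automorphism group in which $\neq$ is pp-definable. If $\fB$ is not
convex, then at least one of the following holds.
\begin{enumerate}
\item $\fB$ pp-constructs $K_3$.
\item $\fB$ pp-defines a non-empty strict partial order and pp-constructs
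$(\Q;\Rmin)$.
\item $\fB$ pp-defines an equivalence relation all of whose classes have size
two.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:datalog}
Let $\fB$ be a countably infinite $\omega$-categorical structure with a finite
signature and a transitive automorphism group in which $\neq$ is pp-definable.
Suppose that no pp-definable equivalence relation has classes of size two; this
holds if $\fB$ has no algebraicity or if $\Aut(\fB)$ is primitive. Then $\fB$
has a binary injective polymorphism, or $\Csp(\fB)$ is P-hard and cannot be
solved by Datalog.
\end{corollary}
\begin{proof}
If $\fB$ is not convex, it pp-constructs $K_3$ or $(\Q;\Rmin)$. Now apply
Lemma~\ref{lem:phard} and the facts listed before it. \qed
\end{proof}

\section{Primitive Automorphism Groups}
\label{sect:prim}

In this section $G$ is primitive. Then every invariant binary relation that
contains a pair of distinct elements is \emph{connected} when viewed as an
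undirected graph, because its components are the classes of an invariant
equivalence relation.

For model-complete cores the first lemma is a special case
of~\cite[Corollary~3.7]{MaP}. Our proof adapts the walk argument of~\cite{BK20}.

\begin{lemma}\label{lem:binary}
If $\fB$ has an essential polymorphism, then it has a binary one.
\end{lemma}
\begin{proof}
Suppose that all binary polymorphisms are essentially unary, and let $f$ be a
polymorphism of arity $n+1\geq2$. Since $f$ is not constant, we may assume that
$f(\cdot,c)$ is non-constant for some $c\in B^n$. Call $c,c'\in B^n$
\emph{adjacent} if all the pairs $(c_i,c_i')$ lie in the same orbital. In this
case choose $(b,b')$ in that orbital and $\alpha_i\in G$ with
$\alpha_i(b,b')=(c_i,c_i')$. If $f(\cdot,c)$ is non-constant, then the binary
polymorphism $f(x,\alpha_1y,\dots,\alpha_ny)$ depends on $x$. So it does not
depend on $y$, and $f(\cdot,c')=f(\cdot,c)$.

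It remains to show that adjacency is connected, because then $f$ depends only on
its first argument. Since point stabilisers are non-trivial, there is an orbital
$a$ with $a\circ a^\smile\not\subseteq\id$. If $c$ and $c''$ differ only in the
coordinate $i$ and $(c_i,c_i'')\in a\circ a^\smile$, then there is $c'$ with
$a(c_j,c_j')$ and $a(c_j'',c_j')$ for all $j$. So $c$ and $c''$ have a common
neighbour. As $a\circ a^\smile$ is connected, we can change the coordinates
arbitrarily, one after the other. \qed
\end{proof}

\subsection{Constant Rows}

Let $f$ be a binary polymorphism. The maps $f(s,\cdot)$ are its \emph{rows} and
the maps $f(\cdot,t)$ are its \emph{columns}. Since $f$ preserves $\neq$,
\begin{equation}\label{eq:corner}
t\neq t'\text{ and }f(s,t)=f(s,t')\quad\text{imply}\quad
f(s',t)\neq f(s,t)\text{ for all }s'\neq s.
\end{equation}

\begin{definition}
A binary polymorphism is \emph{mixed} if it has a constant row and a
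non-constant row.
\end{definition}

For the rest of this subsection we fix a switch $R$ and let $D$ be its
projection to the last two coordinates. The relation $D$ is pp-definable and
connected. It contains a loop, so it is reflexive. An \emph{edge} is a pair
$(u,v)\in D$ with $u\neq v$. We call $T\subseteq B$ \emph{connected} if
$D\cap T^2$ is connected. Every finite set is contained in a finite connected
set. Since $D$ is reflexive, the rows of every binary polymorphism $g$ preserve
$D$. Therefore,
\begin{equation}\label{eq:edge}
\text{if $T$ is connected and $|g(s,T)|>1$, then $g(s,T)$ contains both ends of
an edge.}
\end{equation}

\begin{lemma}\label{lem:merge}
Let $f$ be a binary essential polymorphism. There is $s_0\in B$ such that for
every edge $(u,v)$ there is $\beta\in G$ with $f(s_0,\beta u)=f(s_0,\beta v)$.
\end{lemma}
\begin{proof}
Some column $f(\cdot,t)$ is non-constant. The projection of $R$ to the first two
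coordinates is connected, so there is $(s_1,s_2,s_0,s_0)\in R$ with
$f(s_1,t)\neq f(s_2,t)$. Given an edge $(u,v)$, choose $t'$ with
$(t',t',u,v)\in R$ and $\beta\in G$ with $\beta t'=t$. Then $R$ contains
\[
\big(f(s_1,t),f(s_2,t),f(s_0,\beta u),f(s_0,\beta v)\big).
\]
The first two entries differ, so the last two agree. \qed
\end{proof}

We can now shrink a finite set by merging one pair at a time, as one does for
synchronising automata. The point is to avoid that \emph{all} rows become
constant in the process.

\begin{lemma}\label{lem:injrow}
If some binary essential polymorphism has an injective row or an injective
column, then $\fB$ has a mixed polymorphism.
\end{lemma}
\begin{proof}
After possibly exchanging the arguments, we have an essential $f$ with an
injective row $f(s_1,\cdot)$. Let $s_0$ be as in Lemma~\ref{lem:merge}, and let
$T\neq\emptyset$ be finite and connected. Consider the binary polymorphisms $g$
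for which $g(s_1,\cdot)$ is injective; $f$ is one of them. Choose such a $g$
with $|g(s_0,T)|$ minimal.

If $|g(s_0,T)|>1$, then by~\eqref{eq:edge} there is an edge $(u,v)$ in
$g(s_0,T)$. Choose $\beta$ with $f(s_0,\beta u)=f(s_0,\beta v)$ and put
$g'(x,y):=f(x,\beta g(x,y))$. Then $g'(s_1,\cdot)$ is injective and
$|g'(s_0,T)|<|g(s_0,T)|$, a contradiction. So $g(s_0,\cdot)$ is constant on $T$.
Let $T$ run through an increasing sequence with union $B$.
Lemma~\ref{lem:compact} gives a polymorphism whose row at $s_0$ is constant and
whose row at $s_1$ is injective. \qed
\end{proof}

\begin{proposition}\label{prop:mixed}
If $\fB$ has a switch and an essential polymorphism, then it has a mixed
polymorphism.
\end{proposition}
\begin{proof}
Suppose for contradiction that there is no mixed polymorphism. Let $f$ be a
binary polymorphism and $u\neq v$. If $f(x,u)=f(x,v)$ for all $x$, then the
column $f(\cdot,u)$ is injective by~\eqref{eq:corner}. So
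Lemma~\ref{lem:injrow} shows:
\begin{equation}\label{eq:sep}
\text{if $f$ is essential and $u\neq v$, then $f(x,u)\neq f(x,v)$ for some
$x\in B$.}
\end{equation}

\underline{Step 1:} There is a finite set $T$ such that no row of a binary
essential polymorphism is constant on $T$.

Otherwise, take finite sets $T_1\subseteq T_2\subseteq\cdots$ with union $B$ and
binary essential polymorphisms $g_n$ with a row that is constant on $T_n$. Fix
$s\in B$ and $u\neq v$. By applying automorphisms in the first argument, we may
assume that $g_n(s,\cdot)$ is constant on $T_n$. By~\eqref{eq:sep} there are
$x_n$ with $g_n(x_n,u)\neq g_n(x_n,v)$. The group $G_s$ has finitely many
orbits. So after passing to a subsequence and applying elements of $G_s$ in the
first argument, we may assume that all $x_n$ equal the same element $x$.
Lemma~\ref{lem:compact} now gives a polymorphism $g$ such that $g(s,\cdot)$ is
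constant and $g(x,u)\neq g(x,v)$. Then $g$ is mixed, a contradiction.

\medskip
Enlarge $T$ so that it is connected and still finite. Fix $s,s'\in B$ and
$\alpha\in G_{s'}$ with $\alpha s\neq s$. By Lemma~\ref{lem:binary} there are
binary essential polymorphisms. Choose one, $g$, for which
\[
|g(s,T)|+|g(s',T)|
\]
is minimal. By Step~1 and~\eqref{eq:edge}, there is an edge $(u,v)$ in $g(s,T)$
and an edge $(u',v')$ in $g(s',T)$.

\medskip
\underline{Step 2:} Every binary polymorphism $f$ satisfies
\begin{equation}\label{eq:link}
f(s,u)=f(s,v)\quad\Leftrightarrow\quad f(s',u')=f(s',v').
\end{equation}

Suppose that one of the two equalities holds, and put $h(x,y):=f(x,g(x,y))$.
Then $|h(s,T)|+|h(s',T)|<|g(s,T)|+|g(s',T)|$, so $h$ is essentially unary. Some
row of $h$ is not injective, whereas unary polymorphisms are injective. Hence
$h$ depends only on $x$. So all rows of $h$ are constant, and both equalities
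hold.

\medskip
\underline{Step 3:} Write $x\approx x'$ if every binary polymorphism $f$
satisfies
\[
f(x,u)=f(x,v)\quad\Leftrightarrow\quad f(x',u)=f(x',v).
\]
This is an equivalence relation. It is invariant, because we may apply
automorphisms in the first argument of $f$ alone. Applying~\eqref{eq:link} to
$f(x,y)$ and to $f(\alpha x,y)$, and using $\alpha s'=s'$, we get
$s\approx\alpha s$. By primitivity, $x\approx x'$ for all $x,x'\in B$.

By Lemma~\ref{lem:merge} there are $s_0$ and $\beta$ such that the essential
polymorphism $f(x,y):=g(x,\beta y)$ satisfies $f(s_0,u)=f(s_0,v)$. Hence
$f(x,u)=f(x,v)$ for all $x\in B$, contradicting~\eqref{eq:sep}. \qed
\end{proof}

\subsection{The Order}

In this subsection $\fB$ has a switch and an essential polymorphism.

\begin{definition}
We write $x\sqsubseteq y$ if for every binary polymorphism $f$ such that
$f(y,\cdot)$ is constant, $f(x,\cdot)$ is constant as well.
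\end{definition}

This is an invariant quasi-order. By Proposition~\ref{prop:mixed} the associated
equivalence relation is not $B^2$. So by primitivity $\sqsubseteq$ is a partial
order.

\begin{definition}
A triple $(s;u,u')$ with $u\neq u'$ is a \emph{fork} if $(u,u',s,s)$ belongs to
some switch.
\end{definition}

Forks exist, and the set of forks is invariant and closed under exchanging $u$
and $u'$. By passing from $R$ to $R^r$, we see that $(s;u,u')$ is also a fork if
$u\neq u'$ and $(s,s,u,u')$ belongs to a switch.

\begin{lemma}\label{lem:fork}
Let $(s;u,u')$ be a fork.
\begin{enumerate}
\item If $f$ is a binary polymorphism and $f(s,\cdot)$ is non-constant, then
there are $t,t_1,t_2\in B$ such that $f(u,t)=f(u',t)$ and
$\big(f(u,t);f(s,t_1),f(s,t_2)\big)$ is a fork.
\item We have $s\sqsubseteq u$ and $s\sqsubseteq u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be a switch that contains $(u,u',s,s)$, and let $f$ be as in the first
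item. The projection of $R$ to the last two coordinates is connected, so there
is $(t,t,t_1,t_2)\in R$ with $f(s,t_1)\neq f(s,t_2)$. The first item follows
because $R$ contains $\big(f(u,t),f(u',t),f(s,t_1),f(s,t_2)\big)$.
By~\eqref{eq:corner}, the equality $f(u,t)=f(u',t)$ implies that neither
$f(u,\cdot)$ nor $f(u',\cdot)$ is constant. This proves the second item. \qed
\end{proof}

\begin{lemma}\label{lem:orbital}
Suppose that all orbitals are pp-definable. Let $f$ be a binary polymorphism
such that $f(z,\cdot)$ is constant with value $z'$. Then for all $x,t\in B$ the
pairs $(z',f(x,t))$ and $(z,x)$ lie in the same orbital.
\end{lemma}
\begin{proof}
Choose $\alpha\in G$ with $\alpha x=t$, and apply $f$ to the pairs $(z,x)$ and
$(\alpha z,\alpha x)$. \qed
\end{proof}

\begin{definition}
A partial order $\leq$ is a \emph{tree order} (or \emph{semilinear order}) if
$\{x\mid x\leq y\}$ is a chain for every $y$, and any two elements have a common
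lower bound.
\end{definition}

Note that linear orders are tree orders, and that equality on $B$ is not.

\begin{theorem}\label{thm:tree}
Let $\fB$ be a countably infinite $\omega$-categorical structure with a
primitive automorphism group in which $\neq$ is pp-definable. Suppose that $\fB$
has an essential polymorphism but no binary injective polymorphism.
\begin{enumerate}
\item $\Aut(\fB)$ preserves a partial order other than equality.
\item If all orbitals are pp-definable, then $\Aut(\fB)$ preserves a tree order.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:switch} there is a switch, so the partial order $\sqsubseteq$
is available. Choose a fork $(s;u,u')$; we may assume that $u\neq s$. Then
$s\sqsubseteq u$ by Lemma~\ref{lem:fork}, which proves the first item.

Now let all orbitals be pp-definable. Write $x\trianglelefteq y$ if
$x\sqsubseteq y$ and every $z\sqsubseteq y$ is $\sqsubseteq$-comparable with
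$x$. This relation is invariant, reflexive, and antisymmetric. To see that it is
transitive, let $x\trianglelefteq y\trianglelefteq y'$ and $z\sqsubseteq y'$.
Then $y\sqsubseteq z$ or $z\sqsubseteq y$, and in both cases $z$ is comparable
with $x$. Next, let $x\trianglelefteq y$ and $x'\trianglelefteq y$. Then $x$ and
$x'$ are comparable, say $x\sqsubseteq x'$. Every $z\sqsubseteq x'$ satisfies
$z\sqsubseteq y$ and so is comparable with $x$. Thus $x\trianglelefteq x'$, and
$\{x\mid x\trianglelefteq y\}$ is a chain.

We claim that $s\trianglelefteq u$. Let $z\sqsubseteq u$ and suppose that
$s\not\sqsubseteq z$. Then there is a binary polymorphism $f$ such that
$f(z,\cdot)$ is constant, with value $z'$ say, and $f(s,\cdot)$ is not. Take
$t,t_1,t_2$ from Lemma~\ref{lem:fork}. Then
\[
z'\sqsubseteq f(u,t)\sqsubseteq f(s,t_1).
\]
The first inequality follows from $z\sqsubseteq u$ and Lemma~\ref{lem:orbital}.
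The second holds because $\big(f(u,t);f(s,t_1),f(s,t_2)\big)$ is a fork. By
Lemma~\ref{lem:orbital} the pair $(z',f(s,t_1))$ lies in the orbital of $(z,s)$.
So $z\sqsubseteq s$, which proves the claim.

Finally, having a common $\trianglelefteq$-lower bound is an invariant
equivalence relation, because the sets $\{x\mid x\trianglelefteq y\}$ are
chains. It contains $(s,u)$, so it equals $B^2$. Hence $\trianglelefteq$ is a
tree order. \qed
\end{proof}

\section{Homogeneous Binary Structures}
\label{sect:binary}

In this section $G$ is primitive and \emph{binary}: two tuples $c,d\in B^n$ lie
in the same orbit whenever $(c_i,c_j)$ and $(d_i,d_j)$ lie in the same orbital
for all $i,j$. Equivalently, $G$ is the automorphism group of a homogeneous
structure with finitely many binary relations.

It is a familiar observation that such structures cannot describe infinitely
deep branching. We prove the version that we need. A family of sets is
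\emph{laminar} if any two of its members are disjoint or nested.

\begin{lemma}\label{lem:laminar}
Let $\mathcal L$ be a $G$-invariant laminar family of subsets of $B$, each with
at least two elements. Then no two members of $\mathcal L$ are disjoint.
\end{lemma}
\begin{proof}
Let $X\in\mathcal L$. By laminarity, lying in a common translate of $X$ is an
invariant equivalence relation, so it equals $B^2$. The translates of $X$
through a given point are nested. Hence every finite set lies in a translate of
$X$. In other words, $X$ contains a translate of every finite set.

Call a singleton a \emph{$0$-tree}. An \emph{$(n+1)$-tree} is the union of two
$n$-trees, its \emph{halves}, that lie in disjoint members of $\mathcal L$.
Suppose for contradiction that $\mathcal L$ has two disjoint members. By the
first paragraph there are then $n$-trees for all $n$.

If the points of an $(m+n)$-tree are coloured red and blue, then it contains a
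red $m$-tree or a blue $n$-tree. This is clear if $m=0$ or $n=0$. Otherwise, if
there is no blue $n$-tree, then by induction both halves contain a red
$(m-1)$-tree, and their union is a red $m$-tree. By iterating, we find for all
$m,k$ a number $N(m,k)$ such that every $k$-colouring of an $N(m,k)$-tree has a
monochromatic $m$-tree.

For a set $\Sigma$ of orbitals, say that a tree is \emph{over $\Sigma$} if all
its pairs lie in orbitals from $\Sigma$. Choose $\Sigma$ minimal such that there
are $n$-trees over $\Sigma$ for all $n$. By minimality there is $m$ such that
every $m$-tree over $\Sigma$ contains a pair from each orbital in $\Sigma$.

Take an $n$-tree over $\Sigma$ with $n$ sufficiently large, and an
$N(m,|\Sigma|)$-tree $X_1$ in its first half. Colour each point $y$ of the
second half by the list of the orbitals of $(x,y)$ for $x\in X_1$, and let $Y$
be a monochromatic $m$-tree. For $x\in X_1$ and $y\in Y$ the orbital of $(x,y)$
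depends only on $x$. So there are an $m$-tree $X_2\subseteq X_1$ and
$a\in\Sigma$ with $X_2\times Y\subseteq a$.

By the choice of $m$ there are $x,x'\in X_2$ and $y,y'\in Y$ with $a(x,x')$ and
$a(y,y')$. Since $G$ is binary, $(x,x',y)$ and $(x,y,y')$ lie in the same orbit.
Some member of $\mathcal L$ contains $x$ and $x'$ but not $y$. Hence some member
contains $x$ and $y$ but not $y'$. Another member contains $y$ and $y'$ but not
$x$. This contradicts laminarity. \qed
\end{proof}

\begin{theorem}\label{thm:binary}
Let $\fB$ be a countably infinite $\omega$-categorical structure with a
primitive binary automorphism group in which $\neq$ and all orbitals are
pp-definable. Suppose that $\fB$ has an essential polymorphism but no binary
injective polymorphism. Then $\Aut(\fB)=\Aut(B;<)$ for a linear order $<$ with
$(B;<)\cong(\Q;<)$.
\end{theorem}
\begin{proof}
Let $\trianglelefteq$ be the tree order from the proof of
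Theorem~\ref{thm:tree}. The sets $\{u\mid s\trianglelefteq u\}$, for $s\in B$,
form an invariant laminar family, and each has at least two elements. By
Lemma~\ref{lem:laminar} any two elements of $B$ have a common upper bound, so
$\trianglelefteq$ is linear. It therefore coincides with $\sqsubseteq$. We write
$<$ for the strict order, and show that $<$ is a single orbital.

For $s\in B$, write $u\equiv_su'$ if $(z,u)$ and $(z,u')$ lie in the same
orbital for every $z<s$. These equivalence relations become finer as $s$
increases. So their classes with at least two elements form an invariant laminar
family. By Lemma~\ref{lem:laminar}, any two such classes intersect.

Let $(s;u,u')$ be a fork and $z<s$. Since $s\not\sqsubseteq z$, there is a
binary polymorphism $f$ such that $f(z,\cdot)$ is constant, with value $z'$ say,
and $f(s,\cdot)$ is not. Take $t,t_1,t_2$ from Lemma~\ref{lem:fork} and put
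\begin{equation}\label{eq:ry}
r:=f(u,t)=f(u',t),\qquad y:=f(s,t_1).
\end{equation}
By Lemma~\ref{lem:orbital} both $(z,u)$ and $(z,u')$ lie in the orbital of
$(z',r)$. As $z<s$ was arbitrary, $u\equiv_su'$.

Every $s\in B$ is the first entry of a fork, because $G$ is transitive. So
$\equiv_s$ has exactly one class $K_s$ with at least two elements, and $K_s$
contains $u$ and $u'$ for every fork $(s;u,u')$. Consider the orbital of $(z,u)$
where $z<s$ and $u\in K_s$. It does not depend on $u$, by the definition of
$\equiv_s$. It does not depend on $s$, because any two of the sets $K_s$
intersect. Since $G$ is transitive, it does not depend on $z$ either. Call this
orbital $a$.

Now let $z<s$ be arbitrary. Choose a fork $(s;u,u')$, and let $f,z',r,y$ be as
in~\eqref{eq:ry}. From $z<s\leq u$ and Lemma~\ref{lem:orbital} we get $z'<r$.
Since $(r;y,f(s,t_2))$ is a fork, $y\in K_r$. Hence $(z',y)\in a$, and so
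$(z,s)\in a$ by Lemma~\ref{lem:orbital}.

Thus $<$ is an orbital. It follows that $<$ is dense and has no endpoints. As
$G$ is binary, all increasing $n$-tuples lie in one orbit. So every automorphism
of $(B;<)$ agrees with an element of $G$ on each finite set, and hence belongs
to $G$. \qed
\end{proof}

We return to relation algebras. A \emph{normal representation} of a finite
relation algebra is one that is square, homogeneous, and fully
universal~\cite{Hirsch96}. Its atoms are the orbitals, and its relations are all
unions of orbitals. Its CSP is the network satisfaction problem of the algebra
and lies in NP (see~\cite{BK20}). In the following the domain may be finite.

\begin{corollary}\label{cor:normal}
Let $\fB$ be a countable normal representation of a finite relation algebra such
that $\Aut(\fB)$ is primitive and $|B|>2$. Then exactly one of the following
holds.
\begin{enumerate}
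\item $\fB$ has a binary injective polymorphism.
\item All polymorphisms of $\fB$ are essentially unary, every first-order
definable relation is pp-definable, and $\Csp(\fB)$ is NP-complete.
\end{enumerate}
The second case applies if $a\not\leq a\circ a$ for some atom $a$, symmetric or
not.
\end{corollary}
\begin{proof}
Suppose that $\fB$ has no binary injective polymorphism. If $B$ is finite, then
$(B;\neq)$ is a clique with at least three vertices. It is well known that its
polymorphisms are essentially unary and that its CSP is NP-hard. Let $B$ be
infinite. If $\fB$ had an essential polymorphism, then by
Theorem~\ref{thm:binary} it would be isomorphic to $\Q$ with all unions of $<$,
$=$, and $>$. But every embedding of the lexicographic order on $\Q^2$ into $\Q$
is a binary injective polymorphism of that structure. So all polymorphisms are
essentially unary, and $\Csp(\fB)$ is NP-hard.

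In both situations the unary polymorphisms preserve all atoms, and hence by
homogeneity all orbits of tuples. So all first-order definable relations are
pp-definable by Theorem~\ref{thm:polinv}, which also holds for finite
structures. Finally, if $a\not\leq a\circ a$, then
\[
x=z\wedge(a\cup\id)(y,x)\wedge(a\cup\id)(x,w)\wedge a(y,w)
\]
defines a switch, and no binary injection preserves a switch. \qed
\end{proof}

\section{Examples}
\label{sect:expl}

The first two examples show that linear orders and branching trees both occur.
The other three show that the assumptions on the orbitals and on the group cannot
be omitted.

\begin{example}[The rational order]\label{ex:q}
Let $R$ be defined over $(\Q;<)$ by
\[
(x=y\wedge x<z\wedge x<w)\vee(z=w\wedge z<x\wedge z<y).
\]
It is a switch of $(\Q;<,\neq,R)$. Let $\gamma$ be an order embedding of $\Q$
into the positive rationals. Put $f(s,t):=s$ if $s\leq0$, and
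$f(s,t):=\gamma(t)$ otherwise; this is the operation $pp$ of Bodirsky and
K\'ara~\cite{BKara10a}. It is essential and preserves $<$ and $\neq$. It also
preserves $R$. Indeed, let $c,d\in R$. If all entries of $c$ are positive, then
$f(c,d)=\gamma(d)$. Otherwise $f(c,d)$ takes its minimum in the same positions
as $c$. So the situation of Theorem~\ref{thm:binary} occurs.
\end{example}

\begin{example}[The Left Linear Point Algebra]
Let $(B;\leq)$ be the universal homogeneous binary tree of~\cite{BBPP18},
oriented so that it branches upwards. It is $\omega$-categorical and embeds
every countable tree order. Its orbitals are $=$, $<$, $>$, and incomparability
$\parallel$, so its automorphism group is primitive. Let $\fB$ have all unions
of orbitals as relations. Then $\Csp(\fB)$ is the network satisfaction problem
of the Left Linear Point Algebra, which is in P~\cite{Hirsch97,BKutz07}.

Require that $(x,y)$ and $(z,w)$ lie in ${\id}\cup{\parallel}$, and that each of
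$x,y$ is strictly comparable with each of $z,w$. Then $x\parallel y$ implies
$z<x$, and $z\parallel w$ implies $x<z$. So these constraints define a switch.

To find an essential polymorphism, fix $r\in B$ and let $M:=\{s\mid r\leq s\}$.
Replace $M$ by a copy of $B$ that lies above all $s<r$ and is incomparable with
the remaining elements of $B\setminus M$. Embed the resulting tree into $B$. Let
$f(s,t)$ be the image of $s$ if $s\notin M$, and the image of the copy of $t$ if
$s\in M$. The orbital of $(f(s,t),f(s',t'))$ is that of $(t,t')$ if $s,s'\in M$,
and that of $(s,s')$ otherwise. So $f$ is a mixed polymorphism.

Hence the tree order in Theorem~\ref{thm:tree} cannot always be chosen linear.
Moreover, $\Csp(\fB)$ is P-complete by Corollary~\ref{cor:datalog}. So
P-hardness in that corollary cannot be improved to NP-hardness unless
$\mathrm P=\mathrm{NP}$.
\end{example}

\begin{example}[Orbitals that are not pp-definable]
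Let $(P;<)$ be the countable homogeneous universal strict partial order, and
define $R$ over it by the formula from Example~\ref{ex:q}. The structure
$(P;<,\neq,R)$ has a switch and a primitive binary automorphism group. Its only
invariant partial orders are $=$, $\leq$, and $\geq$, and none of them is a tree
order. Choose injective order-preserving maps $\iota\colon\Q\to P$ and
$\varepsilon\colon P\to\Q$ such that $\varepsilon$ takes both positive and
negative values. With $f$ from Example~\ref{ex:q}, the operation
$\iota f(\varepsilon x,\varepsilon y)$ is an essential polymorphism. So the
assumption on orbitals is needed in Theorem~\ref{thm:tree}(2) and in
Theorem~\ref{thm:binary}.
\end{example}

\begin{example}[Classes of size two]
Let $B:=\mathbb N\times\{0,1\}$. Let $a$ join distinct points with the same
first coordinate, let $b$ join points with different first coordinates, and let
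$\fB$ have all unions of $\id$, $a$, and $b$ as relations. This structure is
transitive, and it has a switch because $a\not\leq a\circ a$. Its CSP is solved
by path consistency (see~\cite[Lemma~3.3]{BKW26}). So the third case of
Theorem~\ref{thm:trans} is needed. For an injection
$\pi\colon\mathbb N^2\to\mathbb N$, the map $((i,p),(j,q))\mapsto(\pi(i,j),p)$
is an essential polymorphism. All orbitals are symmetric, so equality is the
only invariant partial order. Hence transitivity does not suffice in
Theorem~\ref{thm:tree}.
\end{example}

\begin{example}[Two orbits]
Partition a countable set $B$ into infinite sets $U$ and $V$, and let
\[
R:=\{(x,y,z,w)\in U^4\mid x=y\}\cup\{(x,y,z,w)\in V^4\mid z=w\}.
\]
Like the counterexample in~\cite{MaP}, the structure $(B;\neq,R)$ is a reduct of
a unary structure. It has no algebraicity, and $R$ is a switch. In an instance
of its CSP, each connected component of the $R$-constraints must be mapped
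entirely to $U$ or entirely to $V$. The instance is unsatisfiable exactly if,
for some component, both choices force an equality that contradicts a
disequality constraint. Datalog can test this. So transitivity is needed in
Corollary~\ref{cor:datalog}.
\end{example}

\section{Conclusion and Future Work}

The forbidden triple in~\cite{BK20} is one instance of a general phenomenon. Let
$\fB$ be countably infinite, $\omega$-categorical, and primitive, with
pp-definable disequality and orbitals. Then any switch makes all polymorphisms
of $\fB$ essentially unary, unless $\fB$ defines a tree order. For such
structures without a definable tree order, a complexity classification may
therefore assume a binary injective polymorphism from the start. We leave the
following problems open.
\begin{itemize}
\item Determine exactly which primitive groups occur in
Theorem~\ref{thm:tree}(2). By Theorem~\ref{thm:binary}, preserving a tree order
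is not sufficient; the ordered random graph is an example.
\item Let $\fB$ be a transitive model-complete core in the second case of
Theorem~\ref{thm:trans} that does not pp-construct $K_3$. Does some quotient of
$\fB$ carry a non-trivial invariant order whose components are tree orders?
\item Decide whether Corollary~\ref{cor:datalog} holds for primitive
model-complete cores in which disequality is not pp-definable.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABD09} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of
equations and counting infinitary logic. \emph{Theoretical Computer Science}
410, 2009.

\bibitem{BOP18} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of
reflections. \emph{Israel Journal of Mathematics} 223, 2018.

\bibitem{Book} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint
Satisfaction}. Cambridge University Press, 2021.

\bibitem{BBPP18} M.~Bodirsky, D.~Bradley-Williams, M.~Pinsker, and
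A.~Pongr\'acz. The universal homogeneous binary tree. \emph{Journal of Logic and
Computation} 28, 2018.

\bibitem{BG20} M.~Bodirsky and J.~Greiner. The complexity of combinations of
qualitative constraint satisfaction problems. \emph{Logical Methods in Computer
Science} 16, 2020. Numbering as in arXiv:1801.05965.

\bibitem{BJKKW} M.~Bodirsky, M.~Jahn, S.~Kn\"auer, M.~Kone\v{c}n\'y, and
P.~Winkler. Network satisfaction over four-atom relation algebras: complexity
and representations. arXiv:2507.09324. Extended abstract in ICALP 2026.

\bibitem{BJP17} M.~Bodirsky, P.~Jonsson, and T.~V. Pham. The complexity of
phylogeny constraint satisfaction problems. \emph{ACM Transactions on
Computational Logic} 18, 2017.

\bibitem{BKara10a} M.~Bodirsky and J.~K\'ara. The complexity of temporal
constraint satisfaction problems. \emph{Journal of the ACM} 57, 2010.

\bibitem{BKara10b} M.~Bodirsky and J.~K\'ara. A fast algorithm and Datalog
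inexpressibility for temporal reasoning. \emph{ACM Transactions on Computational
Logic} 11, 2010.

\bibitem{BK20} M.~Bodirsky and S.~Kn\"auer. Hardness of network satisfaction for
relation algebras with normal representations. In \emph{RAMiCS}, 2020.

\bibitem{BKW26} M.~Bodirsky, M.~Kone\v{c}n\'y, and P.~Winkler. Network
satisfaction for normal symmetric relation algebras: a complexity trichotomy.
arXiv:2612.37305, 2026.

\bibitem{BKutz07} M.~Bodirsky and M.~Kutz. Determining the consistency of
partial tree descriptions. \emph{Artificial Intelligence} 171, 2007.

\bibitem{BN06} M.~Bodirsky and J.~Ne\v{s}et\v{r}il. Constraint satisfaction with
countable homogeneous templates. \emph{Journal of Logic and Computation} 16,
2006.

\bibitem{BR23} M.~Bodirsky and J.~Rydval. On the descriptive complexity of
temporal constraint satisfaction problems. \emph{Journal of the ACM} 70, 2023.
Numbering as in arXiv:2002.09451.

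\bibitem{FV98} T.~Feder and M.~Y. Vardi. The computational structure of monotone
monadic SNP and constraint satisfaction: a study through Datalog and group
theory. \emph{SIAM Journal on Computing} 28, 1998.

\bibitem{Hirsch96} R.~Hirsch. Relation algebras of intervals. \emph{Artificial
Intelligence} 83, 1996.

\bibitem{Hirsch97} R.~Hirsch. Expressive power and complexity in algebraic
logic. \emph{Journal of Logic and Computation} 7, 1997.

\bibitem{MaP} P.~Marimon and M.~Pinsker. Minimal operations over permutation
groups. arXiv:2410.22060. Extended abstract in LICS 2025.

\bibitem{MP22} A.~Mottet and M.~Pinsker. Smooth approximations and CSPs over
finitely bounded homogeneous structures. In \emph{LICS}, 2022. arXiv:2011.03978.

\bibitem{NP24} T.~Nagy and M.~Pinsker. Strict width for constraint satisfaction
problems over homogeneous structures of finite duality. arXiv:2402.09951, 2024.

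\bibitem{NO79} G.~Nelson and D.~C. Oppen. Simplification by cooperating decision
procedures. \emph{ACM Transactions on Programming Languages and Systems} 1,
1979.

\bibitem{Wrona20} M.~Wrona. On the relational width of first-order expansions of
finitely bounded homogeneous binary cores with bounded strict width. In
\emph{LICS}, 2020. arXiv:2005.04145.

\end{thebibliography}
\end{document}
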